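\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\hat{\varepsilon}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\Liso}{\textsf{L-Isotron}}
\newcommand{\Aiso}{\textsf{A-Isotron}}
\newcommand{\Diso}{\textsf{D-Isotron}}
\newcommand{\Refine}{\textsf{Refine}}
\newcommand{\Round}{\textsf{Round}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Learning Single Index Models with the Optimal Number of Matrix-Vector Products}
\author{Claude}
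\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Single Index Model (SIM), the mean of the label is an unknown monotone
Lipschitz function of a linear predictor of norm at most $W$. Kakade, Kalai,
Kanade and Shamir (2011) showed that their $\Liso$ algorithm learns such a model
from $m$ examples, with dimension-free error $\tilde O((W^2/m)^{1/4})$. Each of
its iterations takes two products with the data matrix, and after $R$ iterations
its error can be of order $W^2/R$, however large the sample is. We show that this
non-convex problem admits acceleration. Our algorithm makes $R$ matrix-vector
products and returns a SIM with error $O(W^2/R^3+W\sqrt{\log(m)/m})$. The first
term is optimal up to a constant in high dimension: we prove a matching lower
bound for randomized algorithms with arbitrary output, which holds even for
noiseless linear regression. The second term is optimal up to the logarithm.
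\end{abstract}

\section{Introduction}

A Single Index Model postulates that $\E[y|x]=u(w\cdot x)$, where neither the
vector $w$ nor the non-decreasing transfer function $u$ is known. Two resources
govern the cost of learning it. One is the number of examples. The other is the
number of times the algorithm multiplies the data matrix, or its transpose, by a
vector. For a gradient method the latter is essentially the number of iterations.

If $u$ is known and Lipschitz, then $w$ minimizes a smooth convex function, the
matching loss, and Nesterov's method \cite{Nes83} improves the $1/R$ convergence of
gradient descent to $1/R^2$. If $u$ is unknown, that function is not available,
and the squared loss is not convex. The Isotron of Kalai and Sastry \cite{KS09}
gets around this by alternating perceptron steps with isotonic regression. Kakade,
Kalai, Kanade and Shamir \cite{KKKS11} added a Lipschitz constraint to the
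regression. Their main theorem says that, given $m$ examples in $d$ dimensions,
with probability $1-\delta$ some iterate of the resulting $\Liso$ algorithm has
excess squared error
\begin{equation}\label{eq:old}
O\left(\left(\frac{dW^2\log(Wm/\delta)}{m}\right)^{1/3}\right),
\quad\text{and some iterate has error}\quad
O\left(\left(\frac{W^2\log(m/\delta)}{m}\right)^{1/4}\right).
\end{equation}
For fixed $W$ and $d$, these iterates appear within about $m^{1/3}$ and $m^{1/4}$
iterations. Even with unlimited data, $\Liso$ needs order $W^2/\rho$ iterations to
reach a small error $\rho$ (see Section~\ref{sec:lower}).

Later work has concentrated on the sample size and on the agnostic setting, often
through calibration and omniprediction \cite{GHKRW23,GGKS23}. Hu, Tian and Yang
\cite{HTY25} turn the Isotron into an omnipredictor with about $\rho^{-2}$
iterations and $\rho^{-4}$ examples, or $\rho^{-2}$ examples for bi-Lipschitz
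links. Okoroafor, Kleinberg and Kim \cite{OKK25} obtain an $\tilde O(m^{-1/2})$
rate with an online algorithm, which updates after every example and whose
predictor is not a SIM. Bateni et al.\ \cite{BHHJT26} obtain that rate with a single
SIM, under a smoothness condition on the inverse link and without a bound on the
running time. We therefore do not regard the exponent $1/2$ as the novelty here.
However, we know of no earlier dimension-free method for this problem that uses
fewer than order $W^2/\rho$ products.

This paper determines the right number. We give two algorithms, each of which
returns a SIM with error $O(\rho)$ from $\tilde O(W^2/\rho^2)$ examples. The first,
$\Aiso$, makes $O((W^2/\rho)^{1/2})$ products, with nearly linear extra work per
product. The second, $\Diso$, makes $O((W^2/\rho)^{1/3})$ products at constant
confidence, and we prove that no algorithm can make fewer. For fixed $W$ it reaches
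error $\tilde O(m^{-1/2})$ after $O(m^{1/6})$ products, which improves both the
errors in \eqref{eq:old} and the accompanying iteration counts. Since our lower
bound concerns linear regression, not knowing the transfer function costs only a
constant factor in the number of products.

The closest results of this kind are about convex problems. Karmarkar, O'Carroll
and Sidford \cite{KOS26} solve matrix games, including linear separation with
margin $\gamma$, with $\tilde O(\gamma^{-2/3})$ products. This is tight by results
of Kornowski and Shamir \cite{KS25} and, for randomized algorithms, of Wu and Fang
\cite{WF26}. From this line of work we take the idea that a matrix of bounded
Frobenius norm has small spectral norm once a low-rank part is removed. We also
build on the view of acceleration as optimistic play in a game \cite{RS13,WA18},
on linear coupling \cite{AO17}, on gradient sliding \cite{LO16}, and on the use of
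exponential weights over threshold tests in \cite{OKK25}. The new difficulty is
that noisy labels and an unknown link give us no convex objective, and that the
quantities which carry information about the link are not smooth.

\section{Setting}\label{sec:setting}

We use the model of \cite{KKKS11}. Write $|\cdot|$ for the Euclidean norm. The
examples $(x_1,y_1),\ldots,(x_m,y_m)$ are independent copies of a pair $(x,y)$ with
$x\in\reals^d$, $|x|\le1$, $y\in[0,1]$ and
\[
\E[y|x]=p^*(x):=u^*(w^*\cdot x).
\]
Here $u^*:\reals\to[0,1]$ is non-decreasing and $1$-Lipschitz, and $|w^*|\le W$ for
a known $W\ge1$. Nothing else is assumed about the distribution. The excess error
of a predictor $h$, and its in-sample version, are
\[
\eps(h)=\E\left[(h(x)-p^*(x))^2\right],\qquad
\heps(h)=\frac1m\sum_{i=1}^m(h(x_i)-p^*(x_i))^2 .
\]
Our algorithms return a member of the class $\Hcal$ of functions
$x\mapsto u(w\cdot x)$ with $|w|\le\sqrt2\,W$ and $u:\reals\to[0,1]$
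non-decreasing and $1$-Lipschitz.

Let $X$ be the $m\times d$ matrix with rows $x_i$. An algorithm sees all the labels,
but it accesses $X$ only through \emph{products}. A product is the evaluation of
$Xv$ or $X^\top r$ at a vector of the algorithm's choice. We assume exact real
arithmetic.

For functions of $x$ we write $\inner{f,g}=\E[f(x)g(x)]$ and
$\norm{f}^2=\inner{f,f}$. If $f$ depends on the sample, the expectation is over a
new point $x$ with $f$ held fixed. The letter $C$ and the notation $O(\cdot)$ stand
for universal constants. Throughout, $\delta\in(0,1)$ is the failure probability,
$\rho=2^{-J}$ with an integer $J\ge1$ is the target accuracy, and
\[
\ell=\log\frac{4W}{\rho\delta},\qquad M=\left\lceil\frac{W^2\ell}{\rho^2}\right\rceil .
\]

\section{The $\Aiso$ Algorithm}\label{sec:A}

We start with the simpler of the two algorithms. Let $\phi^*$ be an inverse of
$u^*$. The analysis of the Isotron rests on the inequality
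\[
(p^*(x)-p)\,(w^*\cdot x-\phi^*(p))\ \ge\ (p^*(x)-p)^2 .
\]
Its left side is linear in the unknown pair $(w^*,\phi^*)$, so no-regret learners
can compete with that pair by playing a sequence $(w_t,\phi_t)$. The obvious
prediction would be the solution $p$ of $\phi_t(p)=w_t\cdot x$. We instead store a
prediction at every point and move it only a little towards that solution.
Residuals then change slowly, and the learner of $w$ can take long steps. The stored
predictor is not a SIM, so a final procedure converts it into one.

For use in the next section, we describe the algorithm relative to a subspace
$V\subseteq\reals^d$ and a number $\lambda\in(0,1]$. In this section $V=\{0\}$ and
$\lambda=1$. Let $P$ and $P^\perp$ be the projections onto $V$ and $V^\perp$. A run
at accuracy $\alpha\in[\rho,1/2]$ has $N$ steps, divided into $T$ consecutive epochs
of $n$ steps, and uses the parameters
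\begin{gather*}
T=\left\lceil18W\sqrt{\lambda/\alpha}\right\rceil,\qquad
n=\left\lceil\frac{18W\ell}{T\sqrt\alpha}\right\rceil,\qquad N=nT,\\
b=\left\lceil\frac{W^2\ell}{\alpha^2N}\right\rceil,\qquad
K=\left\lceil\frac W\alpha\right\rceil,\qquad
\theta=\frac{W^2\ell}{\alpha N^2},\qquad
\theta'=\frac{\lambda W^2}{\alpha T^2},\qquad \beta=160\,\theta .
\end{gather*}
Note that $\theta,\theta'\le1/324$, $\beta\le1/2$ and
$\ell\le N=O(W\ell/\sqrt\alpha)$.

Step $t$ produces a vector $g_t$. Let $\bar g_\tau$ be the mean of these vectors over
epoch $\tau$, with $g_0=\bar g_0=0$. The direction used at step $t$ of epoch $\tau$ is
\begin{equation}\label{eq:w}
w_t=\Pi\left(\frac{W^2}{\alpha N}\,P\Big(g_{t-1}+\sum_{s<t}g_s\Big)\right)
+\Pi\left(\frac{W^2}{\alpha T}\,P^\perp\Big(\bar g_{\tau-1}+\sum_{s<\tau}\bar g_s\Big)\right),
\end{equation}
where $\Pi$ projects onto the ball of radius $W$. The two summands are orthogonal,
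so $|w_t|\le\sqrt2\,W$. The second summand changes only once per epoch.

Inverse links are built from ramps. For $1\le j\le K$, let $\chi_j$ equal $-1$ on
$[0,(j-1)/K]$, equal $1$ on $[j/K,1]$, and be linear in between. Let $\chi_0\equiv1$
and $\chi_{K+1}\equiv-1$. The procedure $\Refine$ (Algorithm~\ref{alg:refine})
improves a given predictor.

\begin{algorithm}[!t]
\caption{$\Refine(p_0,\alpha)$}\label{alg:refine}
\begin{algorithmic}
\STATE {\bfseries Input:} a predictor $p_0$ with values in $[0,1]$; unused batches
$I_1,\ldots,I_N$ of $b$ examples each.
\STATE $a_1:=p_0$; \ $c_1:=p_0$;
\FOR{$t=1,\ldots,N$, with $\tau=\lceil t/n\rceil$}
\STATE define $w_t$ by \eqref{eq:w};
\STATE $\phi_t:=2W\sum_{j=0}^{K+1}\pi_{t,j}\chi_j$, for the probability vector
$\pi_{t,j}\propto\exp\big(-\frac{2W\ell}{\alpha N}\sum_{s<t}\gamma_{s,j}\big)$;
\STATE $p_t(x):=\displaystyle\arg\min_{p\in[0,1]}\Big\{\int_0^p\phi_t-p\,(w_t\cdot x)
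+\frac N{20}(p-a_t(x))^2+\frac T{20}(p-c_\tau(x))^2\Big\}$;
\STATE $g_t:=\frac1b\sum_{i\in I_t}(y_i-p_t(x_i))\,x_i$; \quad
$\gamma_{t,j}:=\frac1b\sum_{i\in I_t}(y_i-p_t(x_i))\,\chi_j(p_t(x_i))$ for all $j$;
\STATE $a_{t+1}:=p_t+\beta\gamma_{t,j}\,\chi_j(p_t)$, for a $j$ that maximizes $|\gamma_{t,j}|$;
\STATE if $t=n\tau$, let $c_{\tau+1}$ be the mean of the $p_s$ over epoch $\tau$;
\ENDFOR
\STATE {\bfseries Output:} $\bar p:=\frac1N\sum_tp_t$.
\end{algorithmic}
\end{algorithm}

The procedure $\Round$ (Algorithm~\ref{alg:round}) turns a predictor into a SIM. It
projects onto the convex hull of the permutations of a vector. Such a projection
takes one sort and one isotonic regression, hence $O(M\log M)$ time
\cite{BTBD20}. No Lipschitz constraint has to be imposed, since
Lemma~\ref{lem:round} shows that it holds automatically.

\begin{algorithm}[!t]
\caption{$\Round(p)$, run with the parameters for $\alpha=\rho$}\label{alg:round}
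\begin{algorithmic}
\STATE {\bfseries Input:} a predictor $p$ with values in $[0,1]$; $M$ unused points,
renamed $x_1,\ldots,x_M$.
\STATE $q:=(p(x_i))_{i\le M}$; \ $\Qcal:=$ the convex hull of all coordinate permutations of $q$;
\ $r_0:=q$; \ $c_1:=q$;
\FOR{$t=1,\ldots,N$, with $\tau=\lceil t/n\rceil$}
\STATE define $w_t$ by \eqref{eq:w}; \quad $z_t:=(w_t\cdot x_i)_{i\le M}$;
\STATE $r_t:=\Proj_\Qcal\left(\dfrac{10z_t+Nr_{t-1}+Tc_\tau}{10+N+T}\right)$; \quad
$g_t:=\frac1M\sum_i(q_i-r_{t,i})\,x_i$;
\STATE if $t=n\tau$, let $c_{\tau+1}$ be the mean of the $r_s$ over epoch $\tau$;
\ENDFOR
\STATE $w:=\frac1N\sum_tw_t$; \quad $z:=\frac1N\sum_tz_t$; \quad $r:=\Proj_\Qcal(z)$;
\STATE {\bfseries Output:} $h(x):=u(w\cdot x)$, where $u$ interpolates the points
$(z_i,r_i)$ linearly and is constant beyond them.
\end{algorithmic}
\end{algorithm}

The $\Aiso$ algorithm starts from $p\equiv1/2$, replaces $p$ by
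$\Refine(p,2^{-j})$ for $j=1,\ldots,J$, and returns $\Round(p)$.

\begin{thm}\label{thm:A}
In the setting of Section~\ref{sec:setting}, let $m\ge CW^2\ell/\rho^2$. Then
$\Aiso$ makes $O(W/\sqrt\rho)$ products and
$O\big((d+m\ell\log m)W/\sqrt\rho\big)$ further operations. With probability at
least $1-\delta$, its output $h\in\Hcal$ satisfies
$\max\{\heps(h),\eps(h)\}\le O(\rho)$.
\end{thm}

Thus the accelerated rate for a known link is also attainable for an unknown one,
at essentially the same cost per iteration. The guarantee is for the final output,
so no iterate has to be selected on a hold-out set.

\section{The $\Diso$ Algorithm}\label{sec:D}

We now reduce the number of products further. The parameter $\lambda$ serves as a
bound on the second moment of the data outside $V$:
\begin{equation}\label{eq:lambda}
\E[(v\cdot x)^2]\le\lambda|v|^2\qquad\text{for all }v\in V^\perp .
\end{equation}
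Since $|x|\le1$, a subspace of dimension $k$ can achieve $\lambda=O(1/k)$. Once the
coordinates of the data in $V$ are stored, updates within $V$ need no products, and
neither do updates of the link. Products are then needed only once per epoch, and
there are about $W/\sqrt{k\rho}$ epochs. Balancing this against $k$ gives
$k\approx(W^2/\rho)^{1/3}$. The deflated algorithm $\Diso$
(Algorithm~\ref{alg:D}) finds $V$ with the randomized range finder of \cite{HMT11}.

\begin{algorithm}[!t]
\caption{$\Diso$}\label{alg:D}
\begin{algorithmic}
\STATE $k:=\lceil(W^2/\rho)^{1/3}+10\log(4/\delta)\rceil$; \quad
$\lambda:=\min\{1,\ 16/k+8\rho/W\}$;
\STATE let $X_0$ consist of the first $M$ rows of $X$, and draw a standard Gaussian
matrix $\Omega\in\reals^{k\times M}$;
\STATE $V:=$ the row space of $\Omega X_0$; \ store $Xv$ for each $v$ in an orthonormal basis of $V$;
\STATE {\bfseries Output:} the result of $\Aiso$ on the remaining examples, with these $V$ and $\lambda$.
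\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:setting}, the following two statements hold.
\begin{enumerate}
\item (Given accuracy) If $m\ge CW^2\ell/\rho^2$, then $\Diso$ makes
$O\big((W^2/\rho)^{1/3}+\log(1/\delta)\big)$ products and
$O\big(m(k+\log m)W\ell/\sqrt\rho+dk^2\big)$ further operations. With probability at
least $1-\delta$, its output $h\in\Hcal$ satisfies
$\max\{\heps(h),\eps(h)\}\le O(\rho)$.
\item (Given budget) For every $m$ and every $R\ge C\log(2/\delta)$, at most $R$
products and polynomially many further operations suffice to find an $h\in\Hcal$
such that, with probability at least $1-\delta$,
\[
\max\{\heps(h),\eps(h)\}\le
O\left(\frac{W^2}{R^3}+\sqrt{\frac{W^2\log(2m/\delta)}{m}}\right).
\]
\end{enumerate}
\end{thm}

Up to constants, the statistical term is at most both bounds in \eqref{eq:old}
whenever they are non-trivial. Section~\ref{sec:lower} shows that neither term can
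be improved, apart from the logarithm. Two qualifications are in order. Unlike
$\Liso$, our algorithms take $W$ as an input; trying powers of two and comparing the
results on a hold-out set removes this need, at a factor $O(\log m)$ in products.
Also, optimality refers to products and examples. A stochastic method that reads one
row at a time may perform less arithmetic in total.

\section{Proofs}\label{sec:proofs}

We prove the two theorems together. We will often use the following consequence of
$|x|\le1$, \eqref{eq:lambda} and the Cauchy--Schwarz inequality: for every function $f$,
\begin{equation}\label{eq:cs}
\big|\E[f(x)x]\big|\le\norm f,\qquad \big|P^\perp\E[f(x)x]\big|\le\sqrt\lambda\,\norm f .
\end{equation}

\subsection{Auxiliary results}

We first define a measure of error that is stronger than the squared error. The
extra strength is what makes rounding possible. Extend the restriction of $u^*$ to
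$[-W,W]$ to the whole line with slope $1$ on both sides. For $p\in[0,1]$, let
$\phi^*(p)$ be the least point at which this extension equals $p$. Then
$|\phi^*|\le W+1\le2W$, and $\phi^*(p)-p$ is non-decreasing. Define the
Fenchel--Young gap (cf.\ \cite{BMN20})
\[
D(p,x)=\int_{p^*(x)}^{p}\big(\phi^*(s)-w^*\cdot x\big)\,ds,\qquad
\Dcal(f)=\E\big[D(f(x),x)\big].
\]

\begin{lemma}\label{lem:D}
The function $D(\cdot,x)$ is convex on $[0,1]$, and
$\frac12(p-p^*(x))^2\le D(p,x)\le3W$. Moreover, there is a probability vector
$\pi^\circ$ such that $\phi^\circ=2W\sum_j\pi^\circ_j\chi_j$ satisfies, for all $p$ and $x$,
\[
D(p,x)\le(p^*(x)-p)\,(w^*\cdot x-\phi^\circ(p))+4\alpha .
\]
\end{lemma}
\begin{proof}
The integrand is non-decreasing and at most $3W$ in absolute value. As the extended
link is non-decreasing and $1$-Lipschitz, the integrand is at least $s-p^*(x)$ for
$s>p^*(x)$, and at most $s-p^*(x)$ for $s<p^*(x)$. This proves the first sentence.

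Let $\phi^\circ$ interpolate $\phi^*$ linearly at the multiples of $1/K$. It has the
stated form, where $4W\pi_0^\circ,\ldots,4W\pi_{K+1}^\circ$ are the successive
differences of the sequence $-2W,\phi^*(0),\phi^*(1/K),\ldots,\phi^*(1),2W$. On each
cell of the grid both functions lie between their common endpoint values, so
$\int_0^1|\phi^*-\phi^\circ|\le4W/K\le4\alpha$. Finally, by monotonicity,
$\int_{p^*(x)}^p\phi^\circ\le(p-p^*(x))\phi^\circ(p)$.
\end{proof}

The second lemma is the regret bound for optimistic online learning \cite{RS13},
applied once in $V$ and once in $V^\perp$. We include its short proof.

\begin{lemma}\label{lem:regret}
For any vectors $g_1,\ldots,g_N$, the directions \eqref{eq:w} satisfy
\[
\frac1N\sum_{t=1}^Ng_t\cdot(w^*-w_t)\le\alpha
+\frac{W^2}{2\alpha N^2}\sum_{t=1}^N|P(g_t-g_{t-1})|^2
+\frac{W^2}{2\alpha T^2}\sum_{\tau=1}^T|P^\perp(\bar g_\tau-\bar g_{\tau-1})|^2 .
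\]
\end{lemma}
\begin{proof}
Take $\eta>0$ and vectors $f_0=0,f_1,f_2,\ldots$, with partial sums $S_t$. The function
$F(S)=\max_{|v|\le W}\{S\cdot v-|v|^2/(2\eta)\}$ is convex, and its gradient
$\Pi(\eta S)$ is $\eta$-Lipschitz. Put $S'_t=S_{t-1}+f_{t-1}$ and $v_t=\Pi(\eta S'_t)$.
Then
\[
F(S_t)\le F(S'_t)+v_t\cdot(f_t-f_{t-1})+\tfrac\eta2|f_t-f_{t-1}|^2,\qquad
F(S_{t-1})\ge F(S'_t)-v_t\cdot f_{t-1}.
\]
Subtract, sum over $t$, and use $F(0)=0$. For every $|v|\le W$ this gives
$\sum_tf_t\cdot(v-v_t)\le\frac{W^2}{2\eta}+\frac\eta2\sum_t|f_t-f_{t-1}|^2$.
Apply this with $f_t=Pg_t$, $v=Pw^*$, $\eta=W^2/(\alpha N)$ and divide by $N$. Apply it
with $f_\tau=P^\perp\bar g_\tau$, $v=P^\perp w^*$, $\eta=W^2/(\alpha T)$ and divide by
$T$. The sum of the two inequalities is the claim.
\end{proof}

The third lemma explains why predictions are pulled towards two anchors, $a_t$ and
$c_\tau$. Each anchor contributes a negative term, and these will cancel the two
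sums in Lemma~\ref{lem:regret}.

\begin{lemma}\label{lem:anchor}
Let $f$, $c_1$ and $a_t,p_t$ $(t\le N)$ belong to an inner product space, and let
$c_{\tau+1}$ be the mean of the $p_t$ over epoch $\tau$. Put
$A=\sum_t\norm{p_t-a_t}^2$ and $B=\sum_\tau\norm{c_{\tau+1}-c_\tau}^2$. Then
\begin{multline*}
\frac1N\sum_t\Big\langle f-p_t,\ \frac N{10}(p_t-a_t)+\frac T{10}(p_t-c_{\lceil t/n\rceil})\Big\rangle\\
\le\frac1{20}\Big(\norm{c_1-f}^2+\sum_t\big(\norm{a_t-f}^2-\norm{p_t-f}^2\big)-A-B\Big).
\end{multline*}
\end{lemma}
\begin{proof}
The identity $2\inner{f-p,p-a}=\norm{a-f}^2-\norm{p-f}^2-\norm{p-a}^2$ handles the
terms with $a_t$. The map $p\mapsto\inner{f-p,p-c_\tau}$ is concave and $T/N=1/n$, so
the other terms total at most
$\frac1{10}\sum_\tau\inner{f-c_{\tau+1},c_{\tau+1}-c_\tau}$. By the same identity this
telescopes to at most $\frac1{20}(\norm{c_1-f}^2-B)$.
\end{proof}

We also need to control the sampling noise in $\Refine$. The objects $w_t$, $\pi_t$
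and $p_t$ are determined by the examples that precede $I_t$. Given those examples,
the means of $g_t$ and $\gamma_{t,j}$ are therefore
\[
\tilde g_t=\E[(p^*(x)-p_t(x))\,x],\qquad
\tilde\gamma_{t,j}=\inner{p^*-p_t,\chi_j(p_t)} .
\]
Let $\xi_t=g_t-\tilde g_t$, let $\bar\xi_\tau$ be its mean over epoch $\tau$, and let
$\zeta_t=\max_j|\gamma_{t,j}-\tilde\gamma_{t,j}|$. The next proposition is proved in
Appendix~\ref{app:noise}.

\begin{proposition}\label{prop:noise}
Fix $V$ and the input $p_0$ of a call to $\Refine$. With probability at least
$1-e^{-2\ell}$, each of the following four quantities is $O(\alpha)$:
\begin{gather*}
\frac{W^2}{\alpha N}\max_t|\xi_t|^2,\qquad
\frac{W^2}{\alpha T}\max_\tau|\bar\xi_\tau|^2,\qquad
\theta\sum_t\zeta_t^2,\\
\Big|\frac1N\sum_t\big(\xi_t\cdot(w^*-w_t)+2W(\gamma_t-\tilde\gamma_t)\cdot(\pi_t-\pi^\circ)\big)\Big| .
\end{gather*}
\end{proposition}

\subsection{Analysis of $\Refine$ and $\Round$}

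The main step is to show that $\Refine$ reduces the error by a constant factor.
Optimism does not help the learner of $\phi$, because the ramps are steep and
$\gamma_t$ can change abruptly. Its regret is paid for instead by the descent step
that defines $a_{t+1}$.

\begin{lemma}\label{lem:refine}
If \eqref{eq:lambda} and the conclusion of Proposition~\ref{prop:noise} hold, then the
output of $\Refine(p_0,\alpha)$ satisfies
\[
\Dcal(\bar p)\le\tfrac18\norm{p_0-p^*}^2+O(\alpha).
\]
\end{lemma}
\begin{proof}
Put $\Delta=\norm{p_0-p^*}^2$, $\kappa_t=\max_j|\gamma_{t,j}|$ and
$H=\sum_t\kappa_t^2$, and let $A,B$ be as in Lemma~\ref{lem:anchor}. By
Lemma~\ref{lem:D},
\[
\Dcal(\bar p)\le\frac1N\sum_t\Dcal(p_t)\le
\frac1N\sum_t\inner{p^*-p_t,\ w^*\cdot x-\phi^\circ(p_t)}+4\alpha .
\]
Add and subtract $w_t\cdot x-\phi_t(p_t)$, and use the fourth bound of
Proposition~\ref{prop:noise} to replace $\tilde g_t,\tilde\gamma_t$ by $g_t,\gamma_t$.
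We get
\begin{align}
\Dcal(\bar p)\le O(\alpha)
&+\frac1N\sum_t\inner{p^*-p_t,\ w_t\cdot x-\phi_t(p_t)}\label{eq:I}\\
&+\frac1N\sum_tg_t\cdot(w^*-w_t)\label{eq:II}\\
&+\frac{2W}N\sum_t\gamma_t\cdot(\pi_t-\pi^\circ).\label{eq:III}
\end{align}

We begin with the sum in \eqref{eq:I}. Since $p^*(x)\in[0,1]$, first-order optimality
of $p_t(x)$ gives, at every $x$,
\[
(p^*-p_t)\big(w_t\cdot x-\phi_t(p_t)\big)\le
(p^*-p_t)\Big(\frac N{10}(p_t-a_t)+\frac T{10}(p_t-c_\tau)\Big).
\]
If $j$ is the index chosen at step $t$, then
$2\gamma_{t,j}\tilde\gamma_{t,j}\ge\kappa_t^2-\zeta_t^2$. As $|\chi_j|\le1$ and
$\beta\le1/2$,
\[
\norm{a_{t+1}-p^*}^2\le\norm{p_t-p^*}^2-2\beta\gamma_{t,j}\tilde\gamma_{t,j}+\beta^2\kappa_t^2
\le\norm{p_t-p^*}^2-\frac\beta2\kappa_t^2+\beta\zeta_t^2 .
\]
Hence $\sum_t(\norm{a_t-p^*}^2-\norm{p_t-p^*}^2)\le\Delta-\frac\beta2H+\beta\sum_t\zeta_t^2$.
Apply Lemma~\ref{lem:anchor} with $f=p^*$, and recall that $\beta=160\theta$ and
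$\theta\sum_t\zeta_t^2=O(\alpha)$. The sum in \eqref{eq:I} is then at most
\begin{equation}\label{eq:Ibound}
\frac\Delta{10}-\frac{A+B}{20}-4\theta H+O(\alpha).
\end{equation}

Next consider \eqref{eq:II}. Put $\tilde g_0=0$. By \eqref{eq:cs},
\[
|\tilde g_1|\le\norm{p_1-a_1}+\sqrt\Delta,\qquad
|\tilde g_t-\tilde g_{t-1}|\le\norm{p_t-p_{t-1}}\le\norm{p_t-a_t}+\beta\kappa_{t-1}\quad(t\ge2).
\]
Therefore
\[
\sum_t|P(g_t-g_{t-1})|^2\le4(A+\beta^2H+\Delta)+8N\max_t|\xi_t|^2 .
\]
Similarly, $\bar g_\tau=\E[(p^*-c_{\tau+1})x]+\bar\xi_\tau$ for $\tau\ge1$, and
$\norm{p^*-c_2}\le\norm{c_2-c_1}+\sqrt\Delta$. The second inequality in \eqref{eq:cs} gives
\[
\sum_\tau|P^\perp(\bar g_\tau-\bar g_{\tau-1})|^2\le4\lambda(B+\Delta)+8T\max_\tau|\bar\xi_\tau|^2 .
\]
By Lemma~\ref{lem:regret}, Proposition~\ref{prop:noise} and $\ell\ge1$, the term
\eqref{eq:II} is at most
\begin{equation}\label{eq:IIbound}
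2\theta(A+\beta^2H+\Delta)+2\theta'(B+\Delta)+O(\alpha).
\end{equation}

Finally, exponential weights with step size $\eta$ satisfy the standard bound
$\sum_t\gamma_t\cdot(\pi_t-\pi^\circ)\le\log(K+2)/\eta+\frac\eta2\sum_t\kappa_t^2$,
which follows from Hoeffding's lemma \cite[Section~2.2]{CL06}. Here
$\eta=2W\ell/(\alpha N)$ and $\log(K+2)\le\ell$, so \eqref{eq:III} is at most
$\alpha+2\theta H$.

Add this to \eqref{eq:Ibound} and \eqref{eq:IIbound}. Since $\theta,\theta'\le1/324$
and $\beta\le1/2$, the coefficients of $A$, $B$ and $H$ are negative. The coefficient
of $\Delta$ is at most $\frac1{10}+\frac4{324}<\frac18$.
\end{proof}

Once a predictor with small $\Dcal$ is available, it can stand in for the labels,
and finding a SIM becomes a convex-concave problem.

\begin{lemma}\label{lem:round}
The output $h$ of $\Round(p)$ belongs to $\Hcal$. If \eqref{eq:lambda} holds for the
uniform distribution on the $M$ points used by $\Round$, then
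\[
\frac1M\sum_{i=1}^M(h(x_i)-p^*(x_i))^2\le9\hat D+5\rho,\qquad\text{where }
\hat D=\frac1M\sum_{i=1}^MD(q_i,x_i).
\]
\end{lemma}
\begin{proof}
In this proof $\inner{a,a'}=\frac1M\sum_ia_ia'_i$ on $\reals^M$, and $\norm\cdot$ is
the corresponding norm. The projection $r$ satisfies $\inner{z-r,r'-r}\le0$ for all
$r'\in\Qcal$. Taking $r'$ to be $r$ with coordinates $i$ and $j$ exchanged gives
$(r_i-r_j)(z_i-z_j)\ge(r_i-r_j)^2$. So $u$ is well defined, non-decreasing and
$1$-Lipschitz, and $h(x_i)=r_i$. As $\Qcal\subseteq[0,1]^M$ and $|w|\le\sqrt2\,W$, we
have $h\in\Hcal$.

For $z',r'\in\reals^M$ define
\[
\Lcal(z',r')=\inner{z',r'-q}-\tfrac12\norm{r'}^2+\tfrac12\norm q^2
=\inner{z'-r',r'-q}+\tfrac12\norm{r'-q}^2 .
\]
Since $q\in\Qcal$, the second form gives $\Lcal(z,r)\ge\frac12\norm{r-q}^2$.

Let $z^*=(w^*\cdot x_i)_i$. The function $\psi(s)=\int_0^s\phi^*-s^2/2$ is convex, so
$\sum_i\psi(r'_i)\le\sum_i\psi(q_i)$ for every $r'\in\Qcal$. For such $r'$, the
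definition of $D$ and $D\ge0$ give
\begin{equation}\label{eq:star}
\Lcal(z^*,r')=\frac1M\sum_i\big(D(q_i,x_i)-D(r'_i,x_i)\big)
-\frac1M\sum_i\big(\psi(q_i)-\psi(r'_i)\big)\le\hat D .
\end{equation}

Concavity of $\Lcal(z_t,\cdot)$ and the projection inequality for $r_t$ give
\[
\Lcal(z_t,r)-\Lcal(z_t,r_t)\le\inner{r-r_t,z_t-r_t}
\le\Big\langle r-r_t,\ \frac N{10}(r_t-r_{t-1})+\frac T{10}(r_t-c_\tau)\Big\rangle .
\]
By Lemma~\ref{lem:anchor} with $f=r$, $p_t=r_t$ and $a_t=r_{t-1}$, the average over $t$
is at most $\frac1{10}\norm{r-q}^2-\frac1{20}(A+B)$. Also,
$\Lcal(z_t,r_t)-\Lcal(z^*,r_t)=g_t\cdot(w^*-w_t)$. Because $r_0=c_1=q$, the empirical
version of \eqref{eq:cs} gives $|g_t-g_{t-1}|\le\norm{r_t-r_{t-1}}$ and
$|P^\perp(\bar g_\tau-\bar g_{\tau-1})|\le\sqrt\lambda\norm{c_{\tau+1}-c_\tau}$ for all
$t,\tau\ge1$. By Lemma~\ref{lem:regret}, the average of $g_t\cdot(w^*-w_t)$ is at most
$\rho+\frac12(\theta A+\theta'B)$.

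Add these two bounds, and use \eqref{eq:star} and the fact that $\Lcal$ is affine in
its first argument:
\[
\tfrac12\norm{r-q}^2\le\Lcal(z,r)\le\hat D+\rho+\tfrac1{10}\norm{r-q}^2 .
\]
So $\norm{r-q}^2\le\frac52(\hat D+\rho)$. By Lemma~\ref{lem:D},
$\frac1M\sum_i(q_i-p^*(x_i))^2\le2\hat D$. The claim follows from
$(a+a')^2\le2a^2+2a'^2$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:A} and \ref{thm:main}}

Two more facts are needed. Both follow from standard tools, and are proved in
Appendices~\ref{app:sketch} and~\ref{app:uc}.

\begin{lemma}\label{lem:sketch}
With probability at least $1-\delta/4-4e^{-2\ell}$, the pair $(V,\lambda)$ chosen by
$\Diso$ satisfies \eqref{eq:lambda}, both for the distribution of $x$ and for the
uniform distribution on the points used by $\Round$.
\end{lemma}

\begin{lemma}\label{lem:uc}
Let $\heps$ be computed on an i.i.d.\ sample of size at least $M$. With probability at
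least $1-e^{-\ell}$, every $h\in\Hcal$ satisfies $\eps(h)\le O(\heps(h)+\rho)$ and
$\heps(h)\le O(\eps(h)+\rho)$.
\end{lemma}

\paragraph{Error.}
Condition \eqref{eq:lambda} is trivial for $\Aiso$, and Lemma~\ref{lem:sketch} supplies
it for $\Diso$. Let $\Dcal_j$ be the value of $\Dcal$ after the $j$th call to $\Refine$.
Lemmas~\ref{lem:D} and~\ref{lem:refine} give $\Dcal_1=O(1)$ and
$\Dcal_j\le\frac14\Dcal_{j-1}+O(2^{-j})$. By induction, $\Dcal_J=O(\rho)$. The points
used by $\Round$ are independent of its input, and $0\le D\le3W$. By Hoeffding's
inequality, $\hat D\le\Dcal_J+O(W\sqrt{\ell/M})=O(\rho)$ except with probability
$e^{-\ell}$. By Lemma~\ref{lem:round}, $h$ has error $O(\rho)$ on those points.
Lemma~\ref{lem:uc}, applied to them, gives $\eps(h)=O(\rho)$. Applied to the whole
sample, it then gives $\heps(h)=O(\rho)$. Since $e^{-\ell}\le\delta/8$ and $J\le e^\ell$,
the total failure probability is at most
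$\delta/4+(4+J)e^{-2\ell}+3e^{-\ell}<\delta$.

\paragraph{Cost.}
A call at accuracy $\alpha$ uses $Nb\le W^2\ell/\alpha^2+N=O(W^2\ell/\alpha^2)$ examples.
The total is thus $O(W^2\ell/\rho^2)$.

The functions $p_t,a_t,c_\tau$ are stored by their values at the sample points. The
first summand of \eqref{eq:w}, its inner products with the data, and $Pg_t$ are all
computed in the stored coordinates of $V$. The second summand requires one product
with $X$ at the start of an epoch. The vector $\bar g_\tau$ is a linear combination of
rows of $X$ with known coefficients, so it requires one product with $X^\top$ at the
end. The vectors $P^\perp g_t$ are never needed individually. Each epoch therefore
costs two products, and there are $O(W\sqrt{\lambda/\rho}+J)$ epochs in all. For
$\Aiso$ this is $O(W/\sqrt\rho)$. For $\Diso$ it is
\[
O\left(\frac W{\sqrt{k\rho}}+\sqrt W+J\right)=O\big((W^2/\rho)^{1/3}\big),
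\]
and setting up $V$ takes at most $2k$ more products and $O(dk^2+mk)$ operations.

There are $O(W\ell/\sqrt\rho)$ steps in all. In each step, $p_t(x_i)$ is found by binary
search over the $K\le m$ pieces of $\phi_t$, and the $\gamma_{t,j}$ are found by
bucketing and partial sums. A step of either procedure thus takes
$O(m(\dim V+\log m))$ operations. An epoch takes $O(d(1+\dim V))$ more. This proves
Theorem~\ref{thm:A} and the first part of Theorem~\ref{thm:main}.

For the second part, let $\rho$ be the least power of two that is at least
$C'\big(W^2/R^3+W\sqrt{\log(2m/\delta)/m}\big)$, for a large constant $C'$. If
$\rho>1/2$, return the constant $1/2$. Otherwise $W/\rho\le\sqrt m$, so
$\ell\le2\log(2m/\delta)$. The first part then applies, and uses at most $R$ products.
\qed

\section{Lower Bounds}\label{sec:lower}

In this section we compare Theorem~\ref{thm:main} with what is possible, first for
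$\Liso$ and then for every algorithm.

\subsection{$\Diso$ vs $\Liso$}

The slow convergence of $\Liso$ is a property of the algorithm and not of its
analysis. Recall that it starts from $w^1=0$, fits the best non-decreasing
$1$-Lipschitz function $u^t$ along $w^t$, and adds
$\frac1m\sum_i(y_i-u^t(w^t\cdot x_i))x_i$ to $w^t$. Fix $R\ge2W^2$ and
$s=1/\sqrt{2R}$. Let $x$ be uniform on $\{-s,s\}$ and let $y=\frac12+Wx$. The fit $u^t$
is at least as good as the constant $\frac12$, so each update has size at most
$Ws^2$. Hence $|w^t|\le W/2$ for $t\le R$. The two predicted values then differ by at
most $Ws$, while the two true values differ by $2Ws$. On every sample, each of the
first $R$ iterates therefore has error at least $W^2s^2/4=W^2/(8R)$.

\subsection{Arbitrary algorithms}

The statistical term is necessary by a standard argument. Let $m\ge16W^2$ and
$d=\lceil4W\sqrt m\rceil$. Take $x$ uniform on the basis vectors, and binary labels with
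means $\frac12\pm W/\sqrt d$. Flipping one of the $d$ signs changes the law of the
sample by $O(mW^2/d^2)=O(1)$ in KL divergence. Assouad's lemma then gives expected
error $\Omega(W^2/d)=\Omega(W/\sqrt m)$.

The next theorem shows that the term $W^2/R^3$ is necessary as well.

\begin{thm}\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Let $W\ge1$ and
$0<\rho\le1/16$, let $d$ and $m$ be arbitrary, and let $R\ge0$ be an integer with
\[
R+1\le c_0\min\{d,\ (W^2/\rho)^{1/3}\}.
\]
Consider any randomized algorithm that makes at most $R$ products and outputs a
measurable function $h:\reals^d\to\reals$. Then there is a distribution as in
Section~\ref{sec:setting}, with $y=\frac12+w^*\cdot x$ almost surely, on which
$\eps(h)>\rho$ with probability at least $3/4$.
\end{thm}

Since $d$ products reveal all of $X$, the number of products needed to learn a SIM at
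constant confidence is $\Theta(\min\{d,(W^2/\rho)^{1/3}\})$. The proof is in
Appendix~\ref{app:lower}. Like that of Braverman, Hazan, Simchowitz and Woodworth
\cite{BHSW20}, it uses a nearly square Gaussian matrix, whose unexplored block remains
Gaussian under adaptive queries. An additional argument is needed because $h$ is not
required to be linear.

\appendix

\section{Concentration Bounds}

We use Pinelis's inequality \cite[Theorem~3.5]{Pin94}: the average of $L$ martingale
differences in a Hilbert space, each of norm at most $a$, has norm at least $s$ with
probability at most $2\exp(-Ls^2/(2a^2))$.

\subsection{Proof of Proposition \ref{prop:noise}}\label{app:noise}

Reveal the examples one at a time. Recall that $Nb\ge W^2\ell/\alpha^2$, $N\ge\ell\ge2$
and $\log N=O(\ell)$. We choose the constants below so that each of the three
paragraphs fails with probability at most $e^{-3\ell}$.

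The vectors $\xi_t$ and $\bar\xi_\tau$ are averages of $b$ and $nb$ martingale
differences of norm at most $2$. By Pinelis's inequality and a union bound,
$\max_t|\xi_t|^2=O(\ell/b)$ and $\max_\tau|\bar\xi_\tau|^2=O(\ell/(nb))$. The first two
quantities are therefore $O(W^2\ell/(\alpha Nb))=O(\alpha)$.

For the third quantity, condition on the examples before $I_t$. By symmetrization,
\[
\E\,\zeta_t\le\frac2b\,\E\max_j\Big|\sum_{i\in I_t}\sigma_i(y_i-p_t(x_i))\,\chi_j(p_t(x_i))\Big|,
\]
with independent random signs $\sigma_i$. Order the batch by $p_t(x_i)$. Each $\chi_j$
is monotone with values in $[-1,1]$. Summation by parts thus bounds the maximum by
three times the largest absolute partial sum of the $\sigma_i(y_i-p_t(x_i))$. By
Doob's inequality that largest sum has mean at most $2\sqrt b$, so
$\E\,\zeta_t\le12/\sqrt b$. Changing one example changes $\zeta_t$ by at most $2/b$, so
McDiarmid's inequality gives $\Pr(\sqrt b\,\zeta_t\ge12+s)\le e^{-s^2/2}$. Hence the
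conditional mean of $\exp(b\zeta_t^2/C)$ is at most $2$, and
$\E\exp(b\sum_t\zeta_t^2/C)\le2^N$. By Markov's inequality,
$\sum_t\zeta_t^2=O((N+\ell)/b)=O(N/b)$. Finally, $\theta N/b=W^2\ell/(\alpha Nb)\le\alpha$.

The fourth quantity is the absolute value of the average of the $Nb$ variables
\[
(y_i-p_t(x_i))\big((w^*-w_t)\cdot x_i+\phi_t(p_t(x_i))-\phi^\circ(p_t(x_i))\big),
\qquad i\in I_t,\ t\le N,
\]
each centered at its conditional mean. These variables are at most $7W$ in absolute
value. So the average is $O(W\sqrt{\ell/(Nb)})=O(\alpha)$. \qed

\subsection{Proof of Lemma \ref{lem:sketch}}\label{app:sketch}

Fix $X_0$ and put $Y=X_0/\sqrt M$, which has Frobenius norm at most $1$. Let
$S=\{Yv:|Yv|=1,\ |v|\le\sqrt k/4\}$. We claim that, except with probability
$\delta/4$, $\Omega$ vanishes nowhere on $S$. Assume that $S$ is non-empty. Gordon's
inequality \cite{Gor88} states that for a compact set $S$ of unit vectors,
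\[
\E\min_{s\in S}|\Omega s|\ge\frac k{\sqrt{k+1}}-\E\max_{s\in S}g\cdot s,
\]
where $g$ is a standard Gaussian vector. Here
$\E\max_{s\in S}g\cdot s\le\frac{\sqrt k}4\E|Y^\top g|\le\sqrt k/4$. The minimum is a
$1$-Lipschitz function of $\Omega$. By Gaussian concentration, it is zero with
probability at most $\exp(-\frac12(\sqrt{k/2}-\sqrt k/4)^2)\le e^{-k/10}\le\delta/4$.
This proves the claim.

Every $v\in V^\perp$ has $\Omega Yv=0$, so by the claim $|Yv|^2\le16|v|^2/k$. Now apply
Pinelis's inequality to the matrices $x_ix_i^\top-\E[xx^\top]$ in Frobenius norm. Except
with probability $2e^{-2\ell}$, the empirical second moment matrix of $M$ points is
within $4\sqrt{\ell/M}\le4\rho/W$ of $\E[xx^\top]$. Using this for $X_0$ and for the
points of $\Round$ gives both versions of \eqref{eq:lambda} with the constant
$16/k+8\rho/W$. They always hold with the constant $1$. \qed

\subsection{Proof of Lemma \ref{lem:uc}}\label{app:uc}

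Let $L\ge M$ be the sample size, and write $\hat\E$ for the sample mean. The transfer
functions, restricted to $[-2W,2W]$, have a $\sqrt\rho$-net in the supremum norm of
size $\exp(O(W/\sqrt\rho))$. Fix $u$ in this net. For $|w|\le\sqrt2\,W$ let
$f_w(x)=(u(w\cdot x)-p^*(x))^2\in[0,1]$. This is a $2$-Lipschitz function of $w\cdot x$,
so symmetrization and contraction give
$\E\sup_w|\hat\E f_w-\E f_w|=O(W/\sqrt L)=O(\rho)$.

Let $a=C_1\rho$ for a constant $C_1$, and put $f'_w=af_w/\max\{a,\E f_w\}$. These functions
take values in $[0,1]$ and have variance at most $a$. Moreover,
$Z=\sup_w|\hat\E f'_w-\E f'_w|$ has mean $O(\rho)$. Talagrand's inequality \cite{Bou02}
states that, for such a class and $s\ge1$, we have $Z\le O(\E Z+\sqrt{as/L}+s/L)$ except
with probability $e^{-s}$. Take $s=\ell+O(W/\sqrt\rho)$, which allows a union bound over
the net and satisfies $s/L=O(\rho)$. If $C_1$ is large enough, then $Z\le a/2$. In other
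words,
\[
|\hat\E f_w-\E f_w|\le\tfrac12\max\{a,\E f_w\}\qquad\text{for all }w.
\]
This proves both inequalities for transfer functions in the net. Every $h\in\Hcal$ is
uniformly within $\sqrt\rho$ of such a predictor, and the triangle inequality finishes
the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The notation of this appendix is independent of that used for the algorithms. Let
$n=\lfloor\min\{d,(W/(280\sqrt\rho))^{2/3}\}\rfloor$. By taking $c_0$ small, we may
assume that $n$ exceeds any given constant and that $(R+1)/n$ is below any given
positive constant. We work in $\reals^n$ and set the other coordinates to zero.

\paragraph{The distributions.}
Let $G$ be a standard Gaussian $(n-1)\times n$ matrix. Given $G$, an example is
\[
x=\frac{s\,e_1+G^\top z}{7n},\qquad y=\frac12+2\sqrt\rho\,s,
\]
where $s$ is a uniform sign, and $z$ is an independent standard Gaussian vector
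conditioned on $|z|\le2\sqrt n$. Let $\nu$ be a unit vector in the kernel of $G$. Up to
sign it is uniform on the sphere. With $w^*=14n\sqrt\rho\,\nu/\nu_1$ we have
$y=\frac12+w^*\cdot x$.

Call $G$ \emph{good} if its spectral norm is at most $3\sqrt n$ and
$|\nu_1|\ge1/(20\sqrt n)$. The first condition fails with probability at most $e^{-n/2}$.
The density of $\nu_1$ is at most $\sqrt{n/(2\pi)}$, so the second fails with
probability at most $0.04$. Thus $G$ is good with probability at least $0.95$. For good
$G$ we have $|x|\le1$ and $|w^*|\le280\sqrt\rho\,n^{3/2}\le W$. The distribution then
fits Section~\ref{sec:setting}, with $u^*(t)$ equal to $\frac12+t$ clipped to $[0,1]$.
On other inputs, we let the algorithm behave in any way that respects its budget.

Let $\hat s(x)$ be $1$ if $h(x)\ge1/2$ and $-1$ otherwise. Define the advantage
$a=\E[s\,\hat s(x)\mid G,h]$. If $a<1/2$, then $\hat s(x)\ne s$ with probability more than
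$1/4$, and so $\eps(h)>\rho$. We will show that
\begin{equation}\label{eq:adv}
\E[a^2]\le1/20 .
\end{equation}
Then $a\ge1/2$ has probability at most $1/5$. So, with probability at least $3/4$, $G$ is
good and $\eps(h)>\rho$. Averaging gives a good $G$ as required by the theorem.

Note that $\E[a^2]=\E[s'\hat s(x')\cdot s\,\hat s(x)]$ for two test examples drawn
independently given $G$. The pairs $(s_i,z_i)$ behind the training examples, and the
pair $(s',z')$, are independent of $G$, and we reveal them. Each product with $X$ or
$X^\top$ can then be computed from one product with $G$ or $G^\top$, and so can $x'$.
Hence $R+1$ adaptive queries to $G$ determine both $h$ and $s'\hat s(x')$.

\paragraph{A game that describes the queries.}
Consider the following game with an integer parameter $L\ge n-1$. Its state is a
subspace $S\subseteq\reals^n$ and a list $r_1,\ldots,r_j\in\reals^n$. Initially $S=\{0\}$
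and the list is empty. There are two moves.
\begin{itemize}
\item A \emph{left move} appends a standard Gaussian vector of $S^\perp$.
\item In a \emph{right move}, the player picks a unit vector $v\perp S$ and adds it to $S$.
The vector $\sigma v+g$ is appended, where $\sigma\ge0$, $\sigma^2\sim\chi^2_{L-j}$, and $g$ is an
independent standard Gaussian vector of the new $S^\perp$.
\end{itemize}
A standard Gaussian $L\times n$ matrix $G$ realizes this game, as follows. We maintain
orthonormal vectors $u_1,\ldots,u_j\in\reals^L$ with span $U$, and set $r_i=G^\top u_i$. In a
left move, $u_{j+1}$ is any unit vector of $U^\perp$ chosen from the past. In a right
move, it is the normalized projection of $Gv$ onto $U^\perp$. We claim that, given
everything revealed so far,
\begin{equation}\label{eq:block}
G=\sum_{i\le j}u_ir_i^\top+G',
\end{equation}
where $G'$ vanishes on $S$ and is a standard Gaussian map from $S^\perp$ to $U^\perp$.

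This follows by induction from rotation invariance. A left move reveals one row
of $G'$, which has the law stated in the game, and leaves the other rows independent.
A right move first reveals the column $G'v=\sigma u_{j+1}$. Here
$\sigma^2\sim\chi^2_{L-j}$, and $u_{j+1}$ is an independent uniform unit vector of
$U^\perp$. It then reveals the row $g$ of the remaining columns in the direction
$u_{j+1}$. This row is standard Gaussian and independent of $(\sigma,u_{j+1})$, and the
rest of $G'$ is independent of all three.

By \eqref{eq:block}, the state and the $u_i$ determine $G^\top u$ for $u\in U$ and $Gv$ for
$v\in S$. So each query to $G$ can be answered after at most one move, applied to the
new component of the query. The vector $u_{j+1}$ of a right move is independent of
the appended vector, so the player can generate it privately. Our $R+1$ queries thus
form a randomized strategy with at most $R+1$ moves, in the game with $L=n-1$.

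\paragraph{Changing the parameter of the game.}
Put $L'=n+2501$, and define from the final state
\[
\Sigma=\sum_{i\le j}r_ir_i^\top+(L'-j)P_{S^\perp},\qquad
\omega=\min\Big\{1,\ 2\sqrt{e_1^\top\Sigma^{-1}e_1}\Big\},
\]
with $\omega=1$ if $\Sigma$ is singular. Let the same strategy play the game with parameter
$L'$, realized by a standard Gaussian $L'\times n$ matrix $\tilde G$. By \eqref{eq:block},
$\Sigma$ is then the conditional mean of $\tilde G^\top\tilde G$. The map
$\Sigma\mapsto e_1^\top\Sigma^{-1}e_1$ is convex on positive definite matrices. Jensen's
inequality and the formula for the mean of an inverse Wishart matrix give
\[
\E\big[e_1^\top\Sigma^{-1}e_1\big]\le\E\big[(\tilde G^\top\tilde G)^{-1}_{11}\big]
=\frac1{L'-n-1}=\frac1{2500}.
\]
So $\E\,\omega\le0.04$ in the game with parameter $L'$.

The two games differ only in the laws of the variables $\sigma^2$. These are $\chi^2_f$
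and $\chi^2_{f+2502}$, with $f\ge n/2$. Their KL divergence is
\[
\log\Gamma(f/2+1251)-\log\Gamma(f/2)-1251\,(\log\Gamma)'(f/2)=O(1/n),
\]
because $(\log\Gamma)''(t)\le2/t$ for $t\ge1$. By the chain rule and Pinsker's
inequality, the two laws of the final state are within $O(\sqrt{(R+1)/n})$ in total
variation. Therefore, in the game with $L=n-1$,
\begin{equation}\label{eq:omega}
\E\,\omega\le0.04+O\big(\sqrt{(R+1)/n}\big).
\end{equation}

\paragraph{The second test example.}
Return to $L=n-1$ and condition on everything revealed. This fixes $h$ and
$s'\hat s(x')$. At a cost of $e^{-\Omega(n)}$, we may let the vector $z$ of the second test
example be an unconditioned standard Gaussian. Let $z^\perp$ be its projection onto
$U^\perp$. Since $\dim U^\perp\ge3n/4$, we have $|z^\perp|^2\ge n/2$ except with probability
$e^{-\Omega(n)}$. By \eqref{eq:block},
\[
7n\,x=s\,e_1+\sum_{i\le j}(u_i\cdot z)\,r_i+G'^\top z^\perp .
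\]
Given $s$ and such a $z^\perp$, this vector is Gaussian with mean $s\,e_1$ and covariance
$\sum_ir_ir_i^\top+|z^\perp|^2P_{S^\perp}\succeq\Sigma/4$, where we used $L'\le2n$. By Pinsker's
inequality, its laws for $s=1$ and $s=-1$ are within $\omega$ in total variation. The
conditional mean of $s\,\hat s(x)$ is thus at most $\omega$ in absolute value. It follows
that $\E[a^2]\le\E\,\omega+e^{-\Omega(n)}$. Together with \eqref{eq:omega}, this proves
\eqref{eq:adv} for a small enough $c_0$. \qed

\end{document}
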